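# The Sharp Threshold for Counterfactual Rank Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a causal model can preserve the ranks of multivariate outcomes. De Sousa Ribeiro et al. (2025) call a model rank-preserving if all its counterfactual transport maps are monotone operators, and propose dynamic optimal transport (OT) as a way to achieve this. We show that the observed distributions can rule out this property for every structural causal model. For log-concave outcome laws with condition number $\kappa$, in any dimension $d\ge2$, it can be guaranteed exactly when $\kappa\le(1+\sqrt2)^4\approx33.97$. More generally, dynamic OT with a Gaussian prior minimises, among all causal models, the worst-case angle through which an intervention turns the difference between two individuals. For $d\ge3$, attaining this minimum identifies the counterfactuals of the extremal family, with no assumption on the mechanism or the prior. In high dimensions, standard flow matching has the smaller threshold $e^\pi\approx23.14$, and autoregressive flows have threshold $1$.

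## 1 Introduction

Data can reveal the distribution of an outcome under each treatment. They do not reveal how one individual's outcomes under different treatments are linked (Pearl, 2009). For scalar outcomes, the usual link is *rank preservation*: whoever scores higher under one treatment also scores higher under any other. Every family of continuous laws has exactly one coupling with this property, so the assumption always fits the data and always identifies the counterfactuals.

What replaces it for vectors? Nasr-Esfahany et al. (2023) left this open. De Sousa Ribeiro et al. (2025) propose that every counterfactual transport map $T^*$ should satisfy

$$\langle T^*(x_1)-T^*(x_2),\,x_1-x_2\rangle\ge0. \tag{1}$$

This needs no ordering of the coordinates. Their Theorem 4.12 states the strict version of (1) for OT mechanisms with a uniform prior. Its proof, however, uses an inner product that changes from point to point, and a remark in their appendix gives an additional condition for the Euclidean version. We study the Euclidean version, which compares the outcomes of two individuals without reference to a model.

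Three questions arise. Does a rank-preserving model exist at all? Is OT the best way to build one? Does rank preservation itself identify anything? Each concerns all causal models, including those whose mechanisms are neither continuous nor invertible. Our answers are as follows.

- **Existence.** There is a sharp threshold $\kappa^\star=(1+\sqrt2)^4$ on the condition number, the same in every dimension $d\ge2$ (Theorem 4.3). Above it, in high dimensions, the data can force every model to invert almost every pair of individuals (Theorem 4.9).
- **Optimality.** Dynamic OT with a Gaussian prior is minimax optimal for every $\kappa$. Uniform priors, standard flow matching and autoregressive flows are not (Corollary 4.8, Theorem 5.1).
- **Identification.** For $d\ge3$, the optimal model of the extremal family is unique. Its invertibility, its prior and its OT form are all conclusions (Theorem 4.5).

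## 2 Related Work

Bijectivity alone does not identify multivariate counterfactuals (Nasr-Esfahany et al., 2023). Brenier maps between pairs of outcome laws are unique but generally do not compose, so they need not come from one causal model (De Lara and Ganassali, 2025; Baptista et al., 2026). Transport from a common prior restores composition, although the result depends on the prior (De Lara and Ganassali, 2025; Braun et al., 2026). Braun et al. also show how additional covariates make such a model testable. The refutations given here need no covariates.

Transport from a common prior also underlies the multivariate comonotonicity of Ekeland et al. (2012). Puccetti and Scarsini (2010) compare it with other notions, including couplings with monotone support. Families whose pairwise Brenier maps do compose are called *compatible* (Panaretos and Zemel, 2020). Compatibility is an exact algebraic constraint, which fails even for nearly isotropic Gaussians. Condition (1) is much weaker. To our knowledge, its threshold of feasibility has not been determined before.

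Our upper bound for OT combines two known facts: the contraction theorem of Caffarelli (2000), and the bound on the turning angle of a positive matrix. The constant $(1+\sqrt2)^2$ is classical for products of two such matrices (Strang, 1962; Gustafson, 1968). The main new results are the matching lower bound over all couplings and its equality case. They use the spherical isodiametric inequality and a light-cone argument in the spirit of Zeeman (1964).

Flow matching from a Gaussian yields the heat-flow map of Kim and Milman (2012). This map need not be optimal (Tanana, 2021; Lavenant and Santambrogio, 2022). We compute what the difference costs in rank preservation.

## 3 Preliminaries

### 3.1 Structural Causal Models

We consider a Markovian structural causal model (SCM) $X\coloneqq f(A,W)$ with $W$ independent of $A$. The outcome $X$ lies in $\mathbb R^d$ with $d\ge2$, and we call the values $a$ of the parents $A$ *treatments*. The noise $W$ may live on any probability space, and $f(a,\cdot)$ need only be measurable.

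The potential outcome $X_a=f(a,W)$ has the observed law $P_a=P_{X\mid A=a}$, which we always assume absolutely continuous. Every coupling of the laws $P_a$ arises from such an SCM. A **model** of the family $(P_a)$ therefore means any such coupling $(X_a)$.

### 3.2 Optimal Transport

Given an absolutely continuous prior $P_U$, there is an a.e. unique gradient of a convex function $T_a$ that pushes $P_U$ to $P_a$ (Brenier, 1991; McCann, 1995). When second moments are finite, it is the time-one map of dynamic OT (Benamou and Brenier, 2000). The **OT model** with prior $P_U$ is $X_a=T_a(U)$ with $U\sim P_U$. Its counterfactual transport maps are $T_b\circ T_a^{-1}$. The **Gaussian OT model** uses the prior $\gamma=\mathcal N(0,I)$.

### 3.3 Flow Matching

Standard flow matching (Lipman et al., 2023) draws $U\sim\gamma$ and $X\sim P_a$ independently and sets

$$v_t(z)=\mathbb E\big[X-U\mid(1-t)U+tX=z\big].$$

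The **flow matching model** takes $T_a$ to be the time-one map of $\dot z=v_t(z)$. The **autoregressive model** takes $T_a$ to be the increasing triangular map from $\gamma$ to $P_a$.

## 4 Counterfactual Rank Preservation: Theoretical Analysis

Appendix A gives a short example in the plane. All proofs are in Appendix B.

### 4.1 Problem Statement

Draw two independent individuals $W,W'$ and write $\Delta_a=f(a,W)-f(a,W')$. This vector is almost surely non-zero.

**Definition 4.1 (Rank Preservation).** Treatments $a,b$ *invert* the two individuals if $\langle\Delta_a,\Delta_b\rangle<0$. The *angle* of a model is

$$\Theta=\sup_{a,b}\ \operatorname{ess\,sup}\ \angle(\Delta_a,\Delta_b)\in[0,\pi].$$

The model is *rank-preserving* if $\Theta\le\pi/2$.

For continuous counterfactual transport maps, $\Theta\le\pi/2$ is condition (1) on the support of the data.

Fix $\kappa>1$. Let $\mathcal C_\kappa$ be the set of probability densities $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\lambda I\preceq\nabla^2V\preceq\kappa\lambda I$, where $\lambda>0$ may depend on the density. Put

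$$\theta_\kappa=2\arcsin\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa^\star=(1+\sqrt2)^4=17+12\sqrt2 .$$

Then $\theta_\kappa$ increases with $\kappa$, and $\theta_{\kappa^\star}=\pi/2$. The hardest families turn out to be those in which each treatment stretches the outcome law along one axis.

**Definition 4.2 (Spiked Family).** Let $\mu$ be a rotation-invariant law with finite first moment. Suppose that its density is continuous and positive on a centred open ball $\Omega$, possibly $\mathbb R^d$, and zero elsewhere. Let $\mathcal E$ be a countable dense subset of the unit sphere. The *spiked family* is

$$P_e=(S_e)_\sharp\mu,\qquad S_e=I+(\sqrt\kappa-1)\,ee^\top,\qquad e\in\mathcal E .$$

For $\mu=\gamma$, it is contained in $\mathcal C_\kappa$.

### 4.2 Dynamic Optimal Transport and the Sharp Threshold

**Theorem 4.3 (Sharp Threshold).** *Let $d\ge2$.*

1. *The Gaussian OT model of any family in $\mathcal C_\kappa$ has $\Theta\le\theta_\kappa$.*
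2. *Every model of a spiked family has $\Theta\ge\theta_\kappa$. For each $\theta<\theta_\kappa$, some finite subfamily already has no model with $\Theta\le\theta$.*

*In particular, every finite family in $\mathcal C_\kappa$ admits a rank-preserving model if and only if $\kappa\le\kappa^\star$.*

*Remark 4.4.* If $\mu$ is uniform on a ball, the spiked laws are uniform on ellipsoids. They satisfy the regularity assumptions of De Sousa Ribeiro et al. (2025). The Euclidean reading of their Theorem 4.12 therefore fails in every dimension $d\ge2$, and no other mechanism or prior can repair it. Their Lemma 4.6, on uniqueness of the OT mechanism for a fixed prior, is unaffected. Part 1 shows that their construction, with a Gaussian prior, has the best worst-case guarantee that any model can have.

### 4.3 Counterfactual Identification and the Exogenous Prior

Existing identification results for OT assume that the true mechanism is an OT map from a known prior. The next result derives this from the angle alone.

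**Theorem 4.5 (Identification from Rank Preservation).** *Let $d\ge3$, and let $(P_a)$ be a family that contains a spiked family. A model has $\Theta\le\theta_\kappa$ if and only if there is a random vector $U\sim\mu$, a function of $W$, such that:*

1. *$X_e=S_eU$ almost surely for every $e\in\mathcal E$;*
2. *for every treatment $a$, $X_a=T_a(U)$ for an a.e. invertible map $T_a$, and $\angle(\Delta_a,U-U')\le\theta_\kappa/2$ almost surely.*

*Remark 4.6.* The matrix $S_e$ is the Brenier map from $\mu$ to $P_e$. All optimal models thus give the OT counterfactuals $x\mapsto S_{e'}S_e^{-1}x$ on the spiked family. Any further treatment is forced to have a strictly monotone mechanism in the same noise.

**Corollary 4.7 (Three Regimes).** *Let $d\ge3$, and consider the spiked family with $\mu=\gamma$.*

1. *If $\kappa<\kappa^\star$, rank-preserving models exist and disagree on counterfactuals.*
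2. *If $\kappa=\kappa^\star$, the Gaussian OT model is the only rank-preserving model.*
3. *If $\kappa>\kappa^\star$, there is no rank-preserving model.*

*Moreover, given $e,e'\in\mathcal E$ and $\varepsilon>0$, there are $\kappa_0<\kappa^\star$ and a finite set of axes containing $e,e'$ with the following property. For $\kappa\in[\kappa_0,\kappa^\star]$, every rank-preserving model of these treatments satisfies $\mathbb E|X_{e'}-S_{e'}S_e^{-1}X_e|\le\varepsilon$.*

The same theorem settles the choice of prior.

**Corollary 4.8 (The Optimal Prior).** *Let $d\ge3$, and let $P_U$ have a density that is positive on an open convex set and zero elsewhere. The OT model with prior $P_U$ has $\Theta\le\theta_\kappa$ on $\mathcal C_\kappa$ if and only if $P_U$ is an isotropic Gaussian $\mathcal N(m,\varsigma^2I)$.*

### 4.4 Typical Individuals

The angle $\Theta$ is a worst case over individuals. In high dimensions, the obstruction can affect nearly all of them.

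**Theorem 4.9 (Strong Converse).** *Let $\theta<\theta_\kappa$. There are $C,c>0$, depending only on $\kappa$ and $\theta$, and for each $d$ a countable family of Gaussians in $\mathcal C_\kappa$, such that every model of this family satisfies*

$$\mathbb P\Big(\sup_{a,b}\angle(\Delta_a,\Delta_b)\le\theta\Big)\le Ce^{-cd}.$$

Thus, as $\kappa$ crosses $\kappa^\star$, the unavoidable fraction of pairs that some intervention inverts jumps from $0$ to at least $1-Ce^{-cd}$. For two fixed treatments, a weaker guarantee survives beyond the threshold.

**Proposition 4.10 (Rank Preservation on Average).**

1. *An absolutely continuous prior gives an OT model with $\mathbb E\langle\Delta_a,\Delta_b\rangle\ge0$ for all $P_a,P_b$ with finite second moments if and only if it is an isotropic Gaussian.*
2. *If $P_a,P_b\in\mathcal C_\kappa$ and $d\ge2\kappa$, the Gaussian OT model has $\mathbb P(\langle\Delta_a,\Delta_b\rangle\le0)\le\exp(-d/(64\kappa^2))$.*

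The sufficiency in part 1 is the interpolation argument behind the covariance inequality of Hu (1997).

## 5 Rank Preservation via Flow Matching

OT couplings are costly to compute, so it matters whether simpler flows do equally well. Let $\Theta_{\mathrm{FM}}(d,\kappa)$ and $\Theta_{\mathrm{AR}}(d,\kappa)$ be the angles of the flow matching and autoregressive models of the whole class $\mathcal C_\kappa$.

**Theorem 5.1 (Thresholds without Optimal Transport).** *For every $\kappa>1$:*

1. *$\Theta_{\mathrm{FM}}(d,\kappa)\le\tfrac12\log\kappa$ for all $d$, and $\Theta_{\mathrm{FM}}(d,\kappa)\to\min\{\pi,\tfrac12\log\kappa\}$ as $d\to\infty$;*
2. *$\Theta_{\mathrm{AR}}(d,\kappa)\to\pi$ as $d\to\infty$.*

| Model | Worst-case angle on $\mathcal C_\kappa$ | Rank-preserving up to |
|---|---|---|
| Best possible SCM, any $d\ge2$ | $2\arcsin\tanh(\frac14\log\kappa)$ | $\kappa=17+12\sqrt2$ |
| Gaussian OT, any $d\ge2$ | $2\arcsin\tanh(\frac14\log\kappa)$ | $\kappa=17+12\sqrt2$ |
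| Flow matching, $d\to\infty$ | $\min\{\pi,\frac12\log\kappa\}$ | $\kappa=e^\pi$ |
| Autoregressive, $d\to\infty$ | $\pi$ | $\kappa=1$ |

*Remark 5.2.* Since $\arcsin\tanh x<x$ for $x>0$, flow matching is strictly suboptimal for every $\kappa>1$ once $d$ is large. Its velocity field is already a gradient, so a curl-free parameterisation does not close the gap.

## 6 Conclusion

For vectors, rank preservation is a substantive claim about the observed distributions. On log-concave laws it can be guaranteed up to condition number $(1+\sqrt2)^4$ and no further. Dynamic OT with a Gaussian prior reaches this limit, and for $d\ge3$ it is the only model that does so on the extremal family. This gives a reason to prefer OT, and a particular prior, that does not begin by postulating a transport cost. Uniqueness for $d=2$ remains open, as does the number of treatments needed to attain the threshold when $d\ge3$.

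## References

- Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230.
- Baptista, R., Bloem-Reddy, B. and Hosseini, B. (2026). Transport for conditional sampling: foundations and applications. arXiv:2611.01436.
- Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84.
- Böröczky, K. J. and Sagmeister, Á. (2020). The isodiametric problem on the sphere and in the hyperbolic space. *Acta Math. Hungar.* 160.
- Braun, M., Daoud, A. and Peña, J. M. (2026). Symmetries of counterfactuals. arXiv:2611.22948.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
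- Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361.
- Clauser, J., Horne, M., Shimony, A. and Holt, R. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23.
- De Lara, L. and Ganassali, L. (2025). What is a good matching of probability measures? arXiv:2509.16027.
- De Sousa Ribeiro, F., Santhirasekaram, A. and Glocker, B. (2025). Counterfactual identifiability via dynamic optimal transport. *NeurIPS*.
- Ekeland, I., Galichon, A. and Henry, M. (2012). Comonotonic measures of multivariate risks. *Math. Finance* 22.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- Gustafson, K. (1968). The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.* 74.
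- Hu, Y. (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.* 10.
- Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Lavenant, H. and Santambrogio, F. (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.
- Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Panaretos, V. and Zemel, Y. (2020). *An Invitation to Statistics in Wasserstein Space*. Springer.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
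- Puccetti, G. and Scarsini, M. (2010). Multivariate comonotonicity. *J. Multivariate Anal.* 101.
- Strang, G. (1962). Eigenvalues of Jordan products. *Amer. Math. Monthly* 69.
- Tanana, A. (2021). Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.* 23.
- Zeeman, E. C. (1964). Causality implies the Lorentz group. *J. Math. Phys.* 5.

# Appendices

## A Motivating Example: Four Ellipses

Let $d=2$, and let $e_j$ be the unit vector with argument $j\pi/4$, for $j=0,1,2,3$. Let $P_j$ be uniform on an ellipse with major axis $e_j$ and aspect ratio $\sqrt\kappa$. Consider any model of these four laws.

Let $G_j$ be the event that $\Delta_j$ makes an angle smaller than $\pi/8$ with $s_je_j$, for some sign $s_j$. Its probability depends only on $P_j$:

$$p=\mathbb P(G_j)=\frac2\pi\arctan\Big(\sqrt\kappa\,\tan\frac\pi8\Big).$$

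Suppose that all four events occur. If $s_j\ne s_{j+1}$ for some $j$, then $\angle(\Delta_j,\Delta_{j+1})>3\pi/4-\pi/4=\pi/2$. If all the signs agree, then $\angle(\Delta_0,\Delta_3)>\pi/2$ for the same reason. Either way, the two individuals are inverted.

Every model therefore inverts at least a fraction $4p-3$ of all pairs. This is positive exactly when $\sqrt\kappa\tan(\pi/8)>\tan(3\pi/8)$, that is, when $\kappa>\kappa^\star$. The counting is that of the Bell inequality of Clauser et al. (1969). In higher dimensions, we replace it by a volume bound on the sphere.

## B Proofs: Counterfactual Rank Preservation

### B.1 Notation and Cited Results

We give the unit sphere its angular distance and its uniform probability measure $\sigma$. Write $c_d(r)$ for the measure of a cap of radius $r$, and $K_r$ for the closed $r$-neighbourhood of a set $K$. Put $\omega_a=\Delta_a/|\Delta_a|$ and

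$$k=\sqrt\kappa,\qquad \alpha=\arctan k^{-1/2}<\frac\pi4,\qquad \beta=\arctan k^{1/2}=\frac\pi2-\alpha .$$

Then $\sin(\beta-\alpha)=\cos2\alpha=(k-1)/(k+1)$, so $\theta_\kappa=2(\beta-\alpha)$. The map $S_e$ moves the direction of $v$ along the great circle through $e$, and divides $\tan\angle(v,e)$ by $k$. Hence

$$\angle(v,e)<\beta\iff\angle(S_ev,e)<\alpha,\qquad \angle(v,e)=\beta\iff\angle(S_ev,e)=\alpha. \tag{2}$$

We use the following known results.

**(F1) Contraction** (Caffarelli, 2000; see also Chewi and Pooladian, 2023). If $\nabla^2V_0\preceq\Lambda I$ and $\nabla^2V_1\succeq\lambda I\succ0$, then the Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{\Lambda/\lambda}$-Lipschitz.

**(F2) Isodiametric inequality** (due to Schmidt; see Böröczky and Sagmeister, 2020). A closed subset $K$ of the sphere with diameter at most $2r<\pi$ has $\sigma(K)\le c_d(r)$. For $d\ge3$, equality holds only if $K$ is a cap of radius $r$. For $d=2$ the inequality is elementary: the open $(\pi/2-r)$-neighbourhood of a non-empty $K$ contains no antipodal pair, so its length is at most $\pi$, and it is longer than $K$ by at least $\pi-2r$.

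**(F3) Monotone sets** (Alberti and Ambrosio, 1999). A monotone subset of $\mathbb R^d\times\mathbb R^d$ has at most one point above Lebesgue-almost every point of either factor.

**(F4) Escape through a mesh** (Gordon, 1988). Let $L$ be a closed subset of the sphere, and let $w(L)=\mathbb E\max_{x\in L}\langle g,x\rangle$ with $g\sim\gamma$. If $w(L)<m/\sqrt{m+1}$, a uniformly random subspace of codimension $m$ meets $L$ with probability at most $3.5\exp(-(m/\sqrt{m+1}-w(L))^2/18)$.

**(F5) Brascamp–Lieb and Cramér–Rao** (see Chewi and Pooladian, 2023). If $0\prec\lambda I\preceq\nabla^2V\preceq\Lambda I$, the covariance of $e^{-V}$ lies between $\Lambda^{-1}I$ and $\lambda^{-1}I$.

Every dense subset of the sphere contains an equidistributed sequence $(e_i)$, obtained by perturbing any equidistributed sequence by amounts tending to zero. By the portmanteau theorem,

$$\limsup_n\frac1n\#\{i\le n:e_i\in L\}\le\sigma(L)\quad\text{for every closed }L. \tag{3}$$

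The same holds on a Grassmannian. As (3) is deterministic, it can be applied to random sets $L$.

### B.2 The Sharp Threshold

**Proof of Theorem 4.3.** *Part 1.* Apply (F1) to $T_a$ and to its inverse, which is the Brenier map in the other direction. After multiplication by a positive constant, which changes no angle, $T_a$ is Lipschitz and its Jacobian is a.e. symmetric with spectrum in $[1,k]$.

Hence $T_a-\frac{k+1}2\mathrm{id}$ is $\frac{k-1}2$-Lipschitz. So $\Delta_a$ lies in the ball with centre $\frac{k+1}2(U-U')$ and radius $\frac{k-1}2|U-U'|$, which gives

$$\angle(\Delta_a,U-U')\le\arcsin\frac{k-1}{k+1}=\frac{\theta_\kappa}2. \tag{4}$$

The triangle inequality on the sphere yields $\Theta\le\theta_\kappa$.

*Part 2.* Take a model with $\Theta\le\theta_\kappa$. We show that equality holds. Let $K$ be the closure of the random set $\{\omega_e:e\in\mathcal E\}$. Almost surely its diameter is at most $\Theta$, so $K_\alpha$ has diameter at most $\Theta+2\alpha\le2\beta<\pi$.

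The vector $S_e^{-1}\Delta_e$ is a difference of two independent draws from $\mu$, so its direction is uniform. By (2), $\mathbb P(\angle(\omega_e,e)\le\alpha)=c_d(\beta)$. On this event, $e\in K_\alpha$.

Take an equidistributed sequence $(e_i)$ in $\mathcal E$. The reverse Fatou lemma, (3) and (F2) give

$$c_d(\beta)\le\limsup_n\mathbb E\Big[\frac1n\sum_{i\le n}\mathbf 1\{e_i\in K_\alpha\}\Big]\le\mathbb E\,\sigma(K_\alpha)\le c_d\Big(\frac\Theta2+\alpha\Big). \tag{5}$$

Thus $\Theta\ge2(\beta-\alpha)=\theta_\kappa$.

For the finite statement, note that the couplings of countably many fixed marginals form a weakly compact set. The condition that $\langle\Delta_a,\Delta_b\rangle\ge|\Delta_a||\Delta_b|\cos\theta$ almost surely is weakly closed. A model of a finite subfamily extends to the whole family by adding independent coordinates. If every finite subfamily had a model with $\Theta\le\theta$, compactness would therefore give one for the whole family, which is impossible for $\theta<\theta_\kappa$. ∎

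### B.3 Counterfactual Identification

Call a pair of unit vectors $(y,m)$ *admissible for $e$* if

$$\angle(S_ey,m)\le\beta-\alpha\qquad\text{and}\qquad\big[\angle(y,e)<\beta\iff\angle(m,e)<\beta\big].$$

**Lemma B.1.** *Let $v$ be a unit vector with $\angle(v,e)=\beta$, and let $(y_n,m_n)$ be admissible for $e$.*

1. *If $y_n\to v$ and $\angle(y_n,e)>\beta$, then $m_n\to v$.*
2. *If $m_n\to v$ and $\angle(m_n,e)<\beta$, then $y_n\to v$.*

*Proof.* In both cases, admissibility and (2) show that every limit point $(y,m)$ satisfies

$$\angle(e,S_ey)\le\alpha,\qquad\angle(S_ey,m)\le\beta-\alpha,\qquad\angle(e,m)\ge\beta .$$

The triangle inequality is therefore an equality. So $\angle(e,m)=\beta$, and the direction of $S_ey$ is the point at distance $\alpha$ from $e$ on the shortest arc from $e$ to $m$. By (2), this point is the direction of $S_em$. Hence $y=m$. ∎

**Proof of Theorem 4.5.** Sufficiency follows from the triangle inequality. For necessity, assume $\Theta\le\theta_\kappa$ and fix a treatment $b$. Write $U_e=S_e^{-1}X_e\sim\mu$, and let $Y_e$ be the direction of $U_e-U_e'$.

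*Step 1: a common centre.* Let $K$ be the closure of $\{\omega_a:a\in\mathcal E\cup\{b\}\}$. The chain (5) holds for this $K$, and all its terms are equal. By the equality case of (F2), $K_\alpha$ is almost surely a cap of radius $\beta$.

Let $M$ be its centre. It is measurable, being the normalised barycentre of $K_\alpha$, and it changes sign when the two individuals are exchanged. The cap of radius $\alpha$ about $\omega_a$ lies in $K_\alpha$, so

$$\angle(\omega_a,M)\le\beta-\alpha\qquad\text{for all }a\in\mathcal E\cup\{b\}. \tag{6}$$

*Step 2: $(Y_e,M)$ is almost surely admissible for $e$ and for $-e$.* By (2) and (6),

$$\{\angle(Y_e,e)<\beta\}\subseteq\{\angle(M,e)<\beta\}, \tag{7}$$

and the left-hand event has probability $c_d(\beta)$. Define

$$h(z)=\mathbb P(\angle(M,z)\le\beta),\qquad h^\circ(z)=\mathbb P(\angle(M,z)<\beta).$$

The function $h$ is upper semicontinuous and at least $c_d(\beta)$ on the dense set $\mathcal E$, hence everywhere. By Fubini's theorem its mean is $c_d(\beta)$, so $h=c_d(\beta)$ a.e. The function $h^\circ\le h$ is lower semicontinuous, so $h^\circ\le c_d(\beta)$ everywhere.

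The two events in (7) therefore agree up to a null set. Together with (6), this is admissibility for $e$. Exchanging the individuals gives admissibility for $-e$, since $S_{-e}=S_e$.

*Step 3: shared directions.* Fix $e,e'\in\mathcal E$ with $2\alpha<\angle(e,e')<\pi-2\alpha$. For $e''\in\{e',-e'\}$ and a unit vector $n$ orthogonal to $e$ and $e'$, set

$$v=p\,(e+e'')\pm q\,n,\qquad p=\frac{\cos\beta}{1+\langle e,e''\rangle},\qquad q^2=1-\frac{2\cos^2\beta}{1+\langle e,e''\rangle}. \tag{8}$$

Here $q^2>0$ because $\angle(e,e'')<2\beta$. Each such $v$ is a unit vector at angle $\beta$ from both $e$ and $e''$, and $v,e,e''$ are linearly independent.

We claim that for every $\varepsilon\in(0,\pi/2)$ there is a non-empty open subset $O$ of the sphere, within distance $\varepsilon$ of $v$, such that almost surely

$$Y_e\in O\implies\angle(Y_{e'},v)\le\varepsilon. \tag{9}$$

By Lemma B.1(2), applied to $e''$, there is an open neighbourhood $N$ of $v$ of radius less than $\varepsilon$ with the following property. Whenever $M$ lies in the open set

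$$N'=N\cap\{\angle(\cdot,e'')<\beta\},$$

we have $\angle(Y_{e'},v)\le\varepsilon$. By the linear independence just noted, $N'$ contains a point $v_1$ with $\angle(v_1,e)=\beta$.

By Lemma B.1(1), applied to $e$ at $v_1$, there is an open neighbourhood $N_1\subseteq N$ of $v_1$ such that $M\in N'$ whenever $Y_e$ lies in

$$O=N_1\cap\{\angle(\cdot,e)>\beta\}.$$

This set is open and non-empty, which proves (9).

*Step 4: conditional means are affine.* For a Borel weight $w=w(U_e,U_{e'})$ with values in $[1,2]$, put

$$\Phi_w(u)=\frac{\mathbb E[w\,U_{e'}\mid U_e=u]}{\mathbb E[w\mid U_e=u]}.$$

This function is locally integrable on $\Omega$.

Let $\Gamma$ be the closed convex cone of vectors within angle $\varepsilon$ of $v$. Given $(U_e,U_e')=(u,u')$, the vectors $U_{e'}$ and $U'_{e'}$ are independent. Reweighting their laws by $w$ preserves null sets. Averaging (9) therefore shows that $\Phi_w(u)-\Phi_w(u')\in\Gamma$ for almost every $(u,u')\in\Omega^2$ such that $u-u'$ has its direction in $O$.

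Let $\Psi$ be a mollification of $\Phi_w$, defined on a slightly smaller ball if $\Omega$ is bounded. By convexity of $\Gamma$ and continuity, $\Psi$ has the same property for every such pair in its domain. Thus $D\Psi(u)\,y\in\Gamma$ for all $u$ and all $y\in O$. Letting $\varepsilon\to0$ shows that every vector $v$ in (8) is an eigenvector of $D\Psi(u)$, with non-negative eigenvalue.

For fixed $n$, formula (8) gives four distinct vectors in $\operatorname{span}(e,e',n)$. They lie on a circle in the plane $\langle\cdot,e\rangle=\cos\beta\ne0$, so any three of them are linearly independent. The fourth is then a combination of the other three with non-zero coefficients, which forces the four eigenvalues to agree. Hence $D\Psi(u)$ is a multiple of the identity on $\operatorname{span}(e,e',n)$.

As $n$ varies, these subspaces all contain $e$ and together span $\mathbb R^d$. So $D\Psi(u)=\ell(u)I$ with $\ell\ge0$. For $i\ne j$ we have $\partial_j\ell=\partial_i\partial_j\Psi_i=0$, so $\ell$ is constant. Removing the mollification gives

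$$\Phi_w(u)=\ell_wu+c_w\quad\text{a.e.},\qquad \ell_w\ge0 .$$

*Step 5: the noise vectors coincide.* Let $\tilde w$ equal $w$ where the first coordinate of $U_e$ is positive, and $1$ elsewhere. The affine function $\Phi_{\tilde w}$ agrees with $\Phi_w$ on one half of $\Omega$ and with $\Phi_1$ on the other. So $\Phi_w=\Phi_1$.

It follows that $\mathbb E[w\,(U_{e'}-\Phi_1(U_e))]=0$ for every weight $w$, and therefore $U_{e'}=\ell_1U_e+c_1$ almost surely. Both vectors have law $\mu$, so $c_1=0$ and $\ell_1=1$. Thus $U_{e'}=U_e$.

Since $d\ge3$, any two axes in $\mathcal E$ are both nearly orthogonal to a third. All the $U_e$ therefore equal one vector $U$, which proves part 1.

Let $Y$ be the direction of $U-U'$. By Step 2, the open caps of radius $\beta$ about $Y$ and about $M$ contain the same points of $\mathcal E$, so $M=Y$. Now (6) is the angle bound in part 2 for $b$. It makes the support of the law of $(U,X_b)$ a monotone set. Both marginals are absolutely continuous, so by (F3) each of $U$ and $X_b$ is a.s. a function of the other. ∎

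**Proof of Corollary 4.7.** Parts 2 and 3 follow from Theorems 4.3 and 4.5. For part 1, let $R\ne I$ be a rotation that turns every vector by at most $\pi/2-\theta_\kappa$. In the Gaussian OT model, replace $S_eU$ by $S_eRU$ for one axis $e$. The observed laws are unchanged and the counterfactuals differ. By (4), the new model is still rank-preserving.

Suppose the last claim fails, and enumerate $\mathcal E$. There are then $\kappa_n\to\kappa^\star$ and rank-preserving models of the first $n$ axes, each with error above $\varepsilon$. Extend them by independent coordinates. The laws of $(U_z)_{z\in\mathcal E}$ have fixed marginals, so a subsequence converges weakly. The limit gives a rank-preserving model at $\kappa^\star$. By uniform integrability its error is at least $\varepsilon$, contradicting part 2. ∎

**Proof of Corollary 4.8.** An isotropic Gaussian differs from $\gamma$ by a translation and a positive scaling, so it gives the same OT model. Theorem 4.3 then applies.

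Conversely, apply Theorem 4.5 to the Gaussian spiked family. The Brenier maps from $P_U$ must have the form $T_e=S_eG$ for a single map $G$ with $G_\sharp P_U=\gamma$. This map is locally bounded on the open convex set carrying $P_U$.

Let $B$ be the Jacobian of a mollification of $G$ at any point. Each $T_e$ is a gradient, so $S_eB$ is symmetric for $e\in\mathcal E$, and by continuity for every unit vector $e$. Summing over an orthonormal basis shows that $B$ is symmetric. Then $B$ commutes with every $ee^\top$, so it is a multiple of the identity. As in Step 4, $G(u)=\ell u+c$. Hence $P_U$ is an isotropic Gaussian. ∎

### B.4 Typical Individuals

**Proof of Theorem 4.9.** By enlarging $C$, we may assume that $d$ is large. Choose $\eta>0$ with $\theta/2+\alpha+3\eta<\beta$, and put $j=\lceil d\sin^2\alpha\rceil=\lceil d/(k+1)\rceil$.

Let $(F_i)$ be an equidistributed sequence of $j$-dimensional subspaces, with orthogonal projections $\Pi_i$. Take

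$$P_i=\mathcal N\big(0,\,I+(\kappa-1)\Pi_i\big).$$

In any model, $\tan\angle(\Delta_i,F_i)$ has the law of $|g-\Pi_ig|/(k|\Pi_ig|)$ with $g\sim\gamma$. This ratio concentrates at $k^{-1/2}=\tan\alpha$. The chi-squared tail bounds give

$$\mathbb P\big(\angle(\Delta_i,F_i)>\alpha+\eta\big)\le Ce^{-cd}. \tag{10}$$

Let $K$ be the closure of $\{\omega_i\}$, and work on the event that its diameter is at most $\theta$. Put $L=K_{\alpha+\eta}$. The set $L_{\alpha+\eta}$ has diameter at most $\theta+4\alpha+4\eta<\pi-2\eta$. By (F2), its measure is at most $c_d(\pi/2-\eta)$, which tends to zero. A direction outside this set is at distance more than $\alpha+\eta$ from $L$, so

$$w(L)\le\sqrt d\,\big(\cos(\alpha+\eta)+c_d(\pi/2-\eta)\big).$$

The subspaces have codimension $d\cos^2\alpha+O(1)$. By (F4), those that meet $L$ form a closed set of measure at most $1/2$, once $d$ exceeds a bound depending only on $\kappa$ and $\eta$.

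If $F_i$ misses $L$, then $\angle(\Delta_i,F_i)>\alpha+\eta$. By (3), on our event,

$$\liminf_n\frac1n\sum_{i\le n}\mathbf 1\{\angle(\Delta_i,F_i)>\alpha+\eta\}\ge\frac12 .$$

Fatou's lemma and (10) bound the probability of the event by $2Ce^{-cd}$. ∎

**Proof of Proposition 4.10.** *Part 1.* For the prior $\gamma$ and Lipschitz Brenier maps, the Gaussian covariance identity reads

$$\tfrac12\,\mathbb E\langle\Delta_a,\Delta_b\rangle=\int_0^1\mathbb E\operatorname{tr}\Big[DT_a(U)\,DT_b\big(rU+\sqrt{1-r^2}\,U'\big)\Big]\,dr. \tag{11}$$

Both Jacobians are symmetric and positive semi-definite, so the right-hand side is non-negative. In general, replace the convex potentials by their Moreau envelopes. Their gradients are Lipschitz, converge a.e. and are dominated in norm by $|T_a|$ and $|T_b|$. The inequality thus passes to the limit.

Conversely, suppose $P_U$ has the stated property. For a unit vector $e$, the convex function $(\langle e,u\rangle-s)_++\varepsilon\sqrt{1+|u|^2}$ has a bounded gradient, which pushes $P_U$ to an absolutely continuous law. Apply the property to two such maps and let $\varepsilon\to0$:

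$$\langle e,e'\rangle\operatorname{Cov}\big(\mathbf 1\{\langle e,U\rangle>s\},\,\mathbf 1\{\langle e',U\rangle>s'\}\big)\ge0 .$$

The covariance is continuous in $e'$, so it vanishes when $e'\perp e$. Projections of $U$ on any two orthogonal directions are therefore independent.

This applies both to $e,e'$ and to $e+e',e-e'$. The Kac–Bernstein theorem states that two independent variables with independent sum and difference are Gaussian with equal variances. So every projection of $U$ is Gaussian, orthogonal projections are uncorrelated, and $U$ is an isotropic Gaussian.

*Part 2.* Scale both maps so that their Jacobians have spectrum in $[1,k]$. Then (11) gives $\mathbb E\langle\Delta_a,\Delta_b\rangle\ge2d$. The variables $Z_\pm=|\Delta_a\pm\Delta_b|$ are $2\sqrt2k$-Lipschitz functions of $(U,U')$, so their variances are at most $8\kappa$. Hence

$$(\mathbb EZ_+)^2-(\mathbb EZ_-)^2\ge8d-8\kappa\ge4d .$$

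Also $\mathbb EZ_+^2+\mathbb EZ_-^2\le8\kappa d$, so $\mathbb EZ_++\mathbb EZ_-\le4k\sqrt d$. Thus $\mathbb E(Z_+-Z_-)\ge\sqrt d/k$. Gaussian concentration for the $4\sqrt2k$-Lipschitz function $Z_+-Z_-$ gives $\mathbb P(Z_+\le Z_-)\le\exp(-d/(64\kappa^2))$. ∎

### B.5 Flow Matching and Autoregressive Flows

**Proof of Theorem 5.1(1).** *Upper bound.* Let the target be $e^{-V}$ with $\lambda I\preceq\nabla^2V\preceq\kappa\lambda I$, and put $s=t^2/(1-t)^2$. Given $(1-t)U+tX=z$, the law of $X$ has potential $V(x)+|z-tx|^2/(2(1-t)^2)$, whose Hessian is $\nabla^2V+sI$.

Let $C_s(z)$ be the covariance of this law. We have $v_t(z)=(\mathbb E[X\mid z]-z)/(1-t)$. Differentiating, and using (F5),

$$Dv_t(z)=\frac{s'(t)}2\,C_s(z)-\frac{I}{1-t},\qquad\frac{I}{s+\kappa\lambda}\preceq C_s(z)\preceq\frac{I}{s+\lambda}.$$

The eigenvalues of $Dv_t$ therefore have the form $(t-\ell(1-t))/(t^2+\ell(1-t)^2)$ with $\ell\in[\lambda,\kappa\lambda]$. They are bounded uniformly in $t$, so the time-one map is a bi-Lipschitz homeomorphism.

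Let $\delta$ be the difference of two trajectories. The multiple of the identity in $Dv_t$ does not affect the direction of $\delta$. This direction thus evolves as under $d\delta/ds=\frac12\bar C_s\delta$, where $\bar C_s$ is the average of $C_s$ along the segment between the trajectories.

A symmetric matrix turns a direction at a speed of at most half its spectral range. The total turning angle is therefore at most

$$\frac14\int_0^\infty\Big(\frac1{s+\lambda}-\frac1{s+\kappa\lambda}\Big)ds=\frac14\log\kappa. \tag{12}$$

The triangle inequality gives $\Theta_{\mathrm{FM}}\le\frac12\log\kappa$.

*Lower bound.* Fix $1<\rho<\kappa$ with $\rho\le e^{2\pi}$. We construct two targets whose flows turn one vector at nearly the maximal speed, in opposite senses. Write points as $(x,y)\in\mathbb R^2\times\mathbb R^n$, where $n=d-2$.

Let $\psi$ be a smooth function on $[0,\infty)$ that is constant on $[2,\infty)$ and satisfies

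$$\psi(\tau)=\frac14\log\frac{\rho}{1+(\rho-1)\tau}\qquad(0\le\tau\le1).$$

Let $H_\pm(\tau)$ be the symmetric $2\times2$ matrix with eigenvalue $1$ in the direction of argument $\pm(\psi(\tau)+\pi/4)$, and eigenvalue $\rho$ in the orthogonal direction.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\chi_n(x)=\chi(\log(1+|x|^2)/\log n)$ and, up to normalising constants,

$$V_\pm(x,y)=\frac{|x|^2+|y|^2}2+\frac{\chi_n(x)}2\,x^\top\big(H_\pm(|y|^2/n)-I\big)x .$$

We first check the condition number. We have $|x||\nabla\chi_n|+|x|^2\|\nabla^2\chi_n\|=O(1/\log n)$. Derivatives in $y$ of the last term vanish unless $|x|^2\le\sqrt n$ and $|y|^2\le2n$. There, the mixed Hessian block of this term is $O(n^{-1/4})$ and its $yy$ block is $O(n^{-1/2})$ in operator norm. Thus, uniformly in $(x,y)$,

$$\nabla^2V_\pm=\operatorname{diag}\big(I+\chi_n(H_\pm-I),\,I\big)+o(1).$$

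The spectrum lies in $[1-o(1),\rho+o(1)]$, so both targets belong to $\mathcal C_\kappa$ for large $n$.

The potentials are even in $x$ and in $y$ separately. Hence the origin is a fixed point of both flows, and $C_s(0)$ is block diagonal.

The conditional law at $z=0$ has potential $V_\pm+s|\cdot|^2/2$. Its $y$-marginal is $\mathcal N(0,I/(1+s))$ reweighted by the integral over $x$, which lies between $2\pi/(\rho+s)$ and $2\pi/(1+s)$. So $|y|^2/n\to\tau_s=1/(1+s)$ in probability. Given $|y|^2/n=\tau$, the vector $x$ is centred, and its covariance tends to $(H_\pm(\tau)+sI)^{-1}$ uniformly in $\tau$. The $x$ block of $C_s(0)$ therefore converges boundedly to $(H_\pm(\tau_s)+sI)^{-1}$.

Linearise the flow at the origin and start from the first basis vector of $\mathbb R^2$. By Grönwall's inequality, on each bounded interval of $s$, its argument converges as $n\to\infty$ to the solution of

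$$\vartheta'=\frac14\Big(\frac1{1+s}-\frac1{\rho+s}\Big)\sin\Big(2\big[\pm(\psi(\tau_s)+\tfrac\pi4)-\vartheta\big]\Big),\qquad\vartheta(0)=0 .$$

Substitution shows that this solution is

$$\vartheta(s)=\pm\psi(\tau_s)=\pm\frac14\log\frac{\rho(1+s)}{\rho+s},$$

which tends to $\pm\frac14\log\rho$ as $s\to\infty$.

By the integrand in (12), any difference of trajectories turns by $O(1/s_0)$ after time $s_0$, uniformly for large $n$. Choose $s_0$ large, then $n$ large, and then $r>0$ small. For the individuals $0$ and $(r,0,\dots,0)$, the angle between the two outcome differences is then arbitrarily close to $\frac12\log\rho\le\pi$. By continuity, the same holds for a set of pairs of positive probability. Letting $\rho$ increase to $\min\{\kappa,e^{2\pi}\}$ completes the proof. ∎

**Proof of Theorem 5.1(2).** The example rests on the classical fact that a bounded function can have an unbounded harmonic conjugate. Put

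$$p(z)=\varepsilon\sum_{j=0}^n\frac{(-1)^jz^{2j+1}}{2j+1},\qquad\varepsilon=\pi\Big(\sum_{j=0}^n\frac1{2j+1}\Big)^{-1}.$$

Then $p(\mathrm i)=\mathrm i\pi$. On the unit circle, $\operatorname{Re}p/\varepsilon$ is a partial Fourier sum of a square wave. So $|\operatorname{Re}p|\le C\varepsilon$ there, for an absolute constant $C$.

Let $N$ be the $d\times d$ lower shift matrix, and let $L=\exp p(N)$. This matrix is real and lower triangular with unit diagonal. It is thus the autoregressive map from $\gamma$ to $\mathcal N(0,LL^\top)$.

The symmetric part of $p(N)$ is a Toeplitz matrix with symbol $\operatorname{Re}p$, so $\|L^{\pm1}\|\le e^{C\varepsilon}$. Fix $n$ large enough that $e^{4C\varepsilon}\le\kappa$. Then $\mathcal N(0,LL^\top)\in\mathcal C_\kappa$ for every $d$.

The unit vector $v=d^{-1/2}(\mathrm i^{-j})_{j=1}^d$ satisfies $|Nv-\mathrm iv|=d^{-1/2}$. Since $\|N\|\le1$ and $\exp p$ is entire, $|Lv-e^{\mathrm i\pi}v|\to0$ as $d\to\infty$. The real or the imaginary part $u$ of $v$ has norm at least $2^{-1/2}$, and it satisfies $\angle(u,Lu)\to\pi$. The two treatments $X_a=U$ and $X_b=LU$ now give the claim. ∎

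### B.6 Assumptions: Summary and Scope

**The model.** The lower bounds and the identification theorem do not restrict the noise or the mechanism. Markovianity serves only to equate observed and interventional laws. The results therefore also apply under confounding, whenever the interventional laws are identified by other means.

**The outcome laws.** Log-concavity is used in the worst-case upper bounds and in Proposition 4.10(2), and it is a strong assumption for images. The impossibility results carry over to every larger class of laws. Optimality is in the minimax sense: a particular family may admit a rank-preserving model above $\kappa^\star$, as any two laws do.

**Identification.** Theorem 4.5 determines the counterfactuals within the spiked family. For other treatments, it determines the noise and constrains the mechanism, but it need not make that mechanism unique.
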